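# SATURATION AND KNOT CLUSTERING IN DYNAMIC PENALIZED SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the convergence theory for the dynamic penalized spline of Xue and Yao (2022) can be improved. We consider degree $p$, penalty order $2\le q\le p$, nonrandom knots, an i.i.d. design, and Gaussian errors. Suppose the regression function lies in $H^{q+1}$ and its $q$th derivative is nonzero at the origin. With about $n^\nu$ quasi-uniform knots, $0<\nu<1$, the best squared $L^2$ rate valid along the whole stream is exactly $n^{-(2q+1)\min\{\nu,1/(2q+2)\}}$, even under oracle tuning. Neither a higher degree nor more smoothness helps. We then construct nested knots, arranged in narrow clusters, on which the same estimator attains the minimax rate $n^{-(2p+2)/(2p+3)}$ for functions in $H^{p+1}$.

*Key words and phrases:* Knot insertion, lower bound, saturation, streaming data, total positivity.

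## 1. Introduction

Penalized splines (O'Sullivan (1986)) estimate $f_0$ in the model
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\in[0,1],$$
by least squares with a roughness penalty. In a data stream, the knot set must grow after old observations have been discarded. Xue and Yao (2022) handled this by projection. Let $\kappa_1\subseteq\kappa_2\subseteq\cdots$ be finite knot sets containing $0$ and $1$. Let $\mathbb S_n$ be the space of $C^{p-1}$ splines of degree $p$ on $\kappa_n$, and let $P_n$ be the orthogonal projection onto $\mathbb S_n$ for the $H^1$ inner product $\int_0^1(uv+u'v')$. Their dynamic penalized spline is
$$\tilde f_{n,\lambda}=\operatorname*{argmin}_{f\in\mathbb S_n}\ \sum_{i=1}^n\{y_i-P_if(x_i)\}^2+\lambda\int_0^1\{f^{(q)}(x)\}^2dx. \tag{1.1}$$
They obtained the squared $L^2$ rate $n^{-2q/(2q+1)}$ for $\lambda\asymp n^{1/(2q+1)}$, provided the largest knot gap is of order $n^{-\nu}$ with $\nu>(2q-1)/\{(2q+1)(2q-3)\}$.

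The standard penalized spline, which has no $P_i$ in (1.1), can do better. With a light penalty and about $n^{1/(2p+3)}$ quasi-uniform knots, it attains the rate $n^{-(2p+2)/(2p+3)}$ when $f_0$ has $p+1$ derivatives; see Claeskens, Krivobokova and Opsomer (2009), Xiao (2019), and Huang and Su (2021). This rate is optimal (Stone (1982)). Few knots are especially attractive for streams, because the knots determine the storage.

Zhang and Simon (2022) and Quan and Lin (2024) obtained minimax rates with nearly minimal memory using other one-pass estimators. Yi, Wang and Zhao (2026) developed growing spline bases for generalized regression. To our knowledge, whether (1.1) retains the fast rates available with few knots has not been determined.

We show that the answer depends on the spacing of the knots. We work with nonrandom knots, an i.i.d. design, and Gaussian errors. On quasi-uniform knots of polynomial growth, the estimator saturates at $n^{-(2q+1)/(2q+2)}$ whenever $f_0\in H^{q+1}$ and $f_0^{(q)}(0)\ne0$. We find the exact best rate for every growth exponent $\nu\in(0,1)$. This ceiling is familiar from the boundary bias of smoothing splines (Rice and Rosenblatt (1983)). A standard penalized spline escapes it by using few knots. The dynamic one does not, because every insertion in the first knot gap brings the bias back.

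Our second result removes the ceiling without altering (1.1). We insert knots in clusters of width about $1/n$, in a particular order, and recover the regression spline rates. Thus quasi-uniformity, the usual regularity condition in spline theory, costs this estimator a power of $n$.

Section 2 describes the effect of an insertion and gives the construction. Section 3 states the results, and Section 4 compares the resulting knot requirements. All proofs are in Section 5.

## 2. Estimator and Knot Construction

### 2.1. The estimator after an insertion

Write $\|\cdot\|$ for the $L^2[0,1]$ norm, and let $a(u,v)=\int_0^1u^{(q)}v^{(q)}$. A *gap* is an interval between consecutive knots, and $\Delta_n$ is the largest gap length in $\kappa_n$. Each $P_i$ fixes polynomials of degree at most $p$. Hence (1.1) has a unique solution once $\lambda>0$ and $q$ design points are distinct.

Suppose knots are added at time $N$, and let $v\in\mathbb S_N$ satisfy $P_{N-1}v=0$. Then $P_iv=0$ for $i<N$ and $P_iv=v$ for $i\ge N$. For $n\ge N$, the normal equation in the direction $v$ is
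$$\sum_{i=N}^n\{P_i\tilde f_{n,\lambda}(x_i)-y_i\}v(x_i)+\lambda\,a(\tilde f_{n,\lambda},v)=0. \tag{2.1}$$
Only recent observations enter the sum. A small $\lambda$ lets their noise through, while a large $\lambda$ forces $a(\tilde f_{n,\lambda},v)$ toward zero. Our lower bound rests on the fact that $a(f_0,v)$ is far from zero when the new knot is next to the boundary.

### 2.2. Clustered knot insertion

A group of $p$ nearly coincident knots lets a spline have an approximate corner. The $H^1$ projection sees the corner, so the summary statistics collect information about it, while the penalty suppresses it in the fit. We arrange for every new direction $v$ to have a corner at such a group. Old data then determine the coefficient of $v$. This is similar in spirit to the approach of Quan and Lin (2024), who accumulate coefficients before using them.

Fix $0<\nu\le1/(2q+1)$, an integer $L\ge4p+8$, and $T>0$. Put
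$$d_j=2^{-j},\qquad \eta_j=d_j^{1/\nu}/8.$$
Round $j$ occupies the times $T2^{j/\nu}<n\le T2^{(j+1)/\nu}$, and is divided into $pL$ phases of nearly equal length. To *fill* a gap in round $j$ is to place at its center a *cluster* of $p$ equally spaced knots of total width $\eta_j$. The $p-1$ gaps within the cluster are called *inner*, and the two beside it *outer*.

**Algorithm 1.** Start with the knots $\{0,1\}$. In round $j=0,1,\ldots$, do the following.

1. List, from left to right, the gaps longer than $d_j/2$. Divide the list into $L$ batches by position modulo $L$.
2. Fill the batches in turn, using $p$ phases for each. In a phase, every gap of the batch receives one knot of its cluster. These knots are inserted one per observation at the start of the phase.
3. Build each cluster toward the *shield* of its gap, defined below, starting from the farthest knot. In round 0, use any order.

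We take $T$ large enough that all insertions occur in the first half of their phase. The construction has three elementary properties.

(a) During round $j$, every gap has length at most $d_j$.

(b) An outer gap made in round $i$ is longer than $d_i/8=d_{i+2}/2$, so it is filled by round $i+2$. Inner gaps made in round $i$ have length at most $d_{i+2}/2$, so they are untouched through round $i+2$. Thus, during round $j$, every outer gap has length at least $d_j/8$ and has at one end an intact cluster from round $j-2$, $j-1$, or $j$. We call such a cluster *recent*.

(c) Adjacent inner gaps come from the same cluster, and after round 0 the first and last gaps are outer.

Shields are assigned at the start of a batch. The shield of an outer gap is a recent cluster at its end. For a listed inner gap, move left through the adjacent inner gaps, which are all longer than $d_j/2$, until an outer gap is reached. Its recent cluster must be at its far end, because recent clusters have no gap longer than $d_j/2$. That cluster is the shield.

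Gaps in one batch are at least $(L-1)d_j/2$ apart, so none lies between another and its shield. Consequently, in round $j\ge1$,
$$\text{each new knot is separated from its shield by at most } p \text{ gaps, each of length at least } d_j/8. \tag{2.2}$$

## 3. Theoretical Results

**Assumption 1.** *$p\ge q\ge2$. The $x_i$ are i.i.d., with a density on $[0,1]$ bounded away from zero and infinity. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design. The knot sets are nested and nonrandom.*

Xue and Yao (2022) also allow data-driven knots and more general sampling. Our upper bounds are claimed only under Assumption 1. We begin with a bound that involves only the largest gap.

**Proposition 1.** *Under Assumption 1, let $0<\beta\le1/(2q+1)$, $\Delta_n=O(n^{-\beta})$, and $\lambda_n\asymp n^{1-2q\beta}$. Then*
$$\|\tilde f_{n,\lambda_n}-f_0\|^2=\begin{cases}O_p(n^{-2q\beta}+n^{\beta-1}),& f_0\in H^q,\\ O_p(n^{-(2q+1)\beta}+n^{\beta-1}),& f_0\in H^{q+1}.\end{cases}$$

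On quasi-uniform knots, the second bound, optimized over $\beta$, cannot be improved.

**Assumption 2.** *For some $\nu\in(0,1)$ and $D_1,D_2>0$, every gap of $\kappa_n$ has length between $D_1n^{-\nu}$ and $D_2n^{-\nu}$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $f_0\in H^{q+1}$ with $f_0^{(q)}(0)\ne0$, and set*
$$\gamma=(2q+1)\min\{\nu,\,1/(2q+2)\}.$$

*(i) There is a nonrandom sequence $\lambda_n$ with $\|\tilde f_{n,\lambda_n}-f_0\|^2=O_p(n^{-\gamma})$.*

*(ii) There is $c>0$ such that, for infinitely many $n$,*
$$\Pr\Big(\inf_{\lambda>0}\|\tilde f_{n,\lambda}-f_0\|^2\ge cn^{-\gamma}\Big)\ge\frac14. \tag{3.1}$$
*If $\nu>1/(2q+2)$, then (3.1) holds for all large $n$. Otherwise, it holds for all $n\in[N,N+N^{2q\nu}]$, where $N$ is any sufficiently large time at which a knot is inserted in the first gap.*

The infimum in (3.1) covers every tuning rule, including generalized cross-validation. The bound applies to individual functions, even to $f_0(x)=x^q$, which belongs to every $\mathbb S_n$. For $\nu\le1/(2q+2)$, it concerns recurring windows of time. It excludes a faster $O_p$ rate along the stream, but says nothing about the times between those windows.

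The next result shows that the restriction on the smallest gap is essential.

**Theorem 2.** *Let Assumption 1 hold, with knots from Algorithm 1, where $0<\nu\le1/(2q+1)$ and $L$ is sufficiently large in terms of $p$. Then $|\kappa_n|\asymp n^\nu$. If $f_0\in H^l$ for an integer $q\le l\le p+1$, and $\lambda_n\ge1$ is nonrandom, then*
$$\|\tilde f_{n,\lambda_n}-f_0\|^2=O_p\big(n^{-2l\nu}+n^{\nu-1}+\lambda_n/n\big).$$
*In particular, $\nu=1/(2l+1)$ and $\lambda_n=1$ give the rate $n^{-2l/(2l+1)}$.*

This rate holds along all $n$, including insertion times. Finally, we keep the tuning prescribed by Xue and Yao (2022) and ask how far their condition on $\nu$ can be relaxed. Proposition 1 shows that $\nu=1/(2q+1)$ suffices under Assumption 1. No smaller exponent works for all knot sequences.

**Theorem 3.** *Let Assumption 1 hold, let $0<\nu<1/(2q+1)$, and let $\kappa_n$ be the uniform grid with $2^{\lfloor\nu\log_2n\rfloor}$ gaps. For nonrandom $\lambda_n\asymp n^{1/(2q+1)}$ and every $f_0\in H^q$, there is $c>0$ such that, for infinitely many $n$,*
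$$\Pr\big(\|\tilde f_{n,\lambda_n}-f_0\|^2\ge cn^{-(2q-1)\nu-1/(2q+1)}\big)\ge\frac14.$$
*In particular, the error is not $O_p(n^{-2q/(2q+1)})$, even when $f_0=0$.*

Theorems 1 and 2 both come from Lemma 3 below, which shows that the orthogonal spline created by a new knot has sizeable coefficients nearby. At the boundary, this produces the bias in (2.1). At a shield, it produces the corner that identifies the new coefficient.

**Remark 1.** We prove the upper bounds directly. One reason is that inequality (3.2) of Xue and Yao (2022), which controls the errors only through their maximal partial sum, fails as printed. Section 5.7 gives an example. It uses deterministic errors and does not contradict their rate for independent centered errors.

## 4. Comparison of Knot Requirements

Let Assumption 1 hold. Let $f_0\in C^{p+1}$ satisfy $f_0^{(q)}(0)\ne0$ and $f_0^{(p+1)}\not\equiv0$, as $f_0(x)=e^x$ does. Table 1 gives the conditions for the rate $n^{-2q/(2q+1)}$. The first row is sufficient, and the other three are necessary and sufficient.

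**Table 1.** Knot exponents for the rate $n^{-2q/(2q+1)}$.

| Setting | Condition | $p=3,\ q=2$ |
|---|---|---|
| Xue and Yao (2022) | $\nu>\frac{2q-1}{(2q+1)(2q-3)}$ | $\nu>3/5$ |
| All knots with $\Delta_n=O(n^{-\nu})$, and $\lambda_n\asymp n^{1/(2q+1)}$ | $\nu\ge\frac1{2q+1}$ | $\nu\ge1/5$ |
| Knots satisfying Assumption 2, best $\lambda_n$ | $\nu\ge\frac{2q}{(2q+1)^2}$ | $\nu\ge4/25$ |
| Best sequence of $O(n^\nu)$ knots | $\nu\ge\frac{q}{(2q+1)(p+1)}$ | $\nu\ge1/10$ |

Sufficiency in the last row follows from Theorem 2. Necessity is the classical approximation bound. On an interval where $|f_0^{(p+1)}|$ is bounded below, a polynomial piece of length $\delta$ has squared error at least $c\delta^{2p+3}$. By Jensen's inequality, $k$ pieces leave squared error at least $ck^{-2p-2}$.

For cubic splines with $q=2$ and about $n^{1/9}$ quasi-uniform knots, the standard estimator attains $n^{-8/9}$, whereas the best dynamic rate is $n^{-5/9}$. Adding quasi-uniform knots improves this only to $n^{-5/6}$. Algorithm 1 restores $n^{-8/9}$ with $O(n^{1/9})$ knots.

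## 5. Supplementary Material: Proofs

Constants $c,C$ are positive and may change between occurrences. They do not depend on the sample size, the round, or $\lambda$.

### 5.1. Preliminaries

For a knot set $\kappa$ with largest gap $\Delta$, let $\mathbb S$ be its spline space and $P$ the $H^1$ projection onto $\mathbb S$. Let $\mathbb U=\{s':s\in\mathbb S\}$, and let $\Pi$ be the $L^2$ projection onto $\mathbb U$. List the knots as $t_1\le t_2\le\cdots$, repeating each endpoint $p$ times. The B-splines $N_i$ of degree $p-1$, supported on $[t_i,t_{i+p}]$, form a nonnegative partition of unity and a basis of $\mathbb U$. We use the following standard facts.

**(F1)** For $1\le l\le p+1$ and $f\in H^l$, there is $s\in\mathbb S$ with
$$\|(f-s)^{(r)}\|\le C\Delta^{l-r}\|f^{(l)}\|,\qquad 0\le r\le\min(l,p).$$
One takes a quasi-interpolant on a quasi-uniform subset of the knots (Schumaker (2007), Chapter 6).

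**(F2)** For B-splines of any fixed degree, $\|\sum c_iN_i\|^2\asymp\sum c_i^2|\operatorname{supp}N_i|$, uniformly in the knots. Also,
$$\Big(\sum c_iN_i\Big)'=\sum(c_i-c_{i-1})M_i,$$
where $M_i$ is the B-spline of one lower degree on $[t_i,t_{i+p-1}]$, scaled to have integral one. Its height is at most $(p-1)/(t_{i+p-1}-t_i)$. See DeVore and Lorentz (1993), Chapter 5.

**(F3)** For increasing indices $i_k$ and increasing points $z_k$, $\det\{N_{i_k}(z_{k'})\}\ge0$. The determinant is positive if every $N_{i_k}(z_k)>0$. This remains true with repeated knots (de Boor (1976)).

**(F4)** If a symmetric band matrix has its eigenvalues in $[c,C]$, its inverse has entries bounded by $C'\rho^{|i-k|}$. Here $C'$ and $\rho<1$ depend only on $c$, $C$, and the bandwidth (Demko (1977)).

Call $\kappa$ *$d$-regular* if its gaps are at most $d$ and every $t_{i+p}-t_i\ge\theta d$, for a fixed $\theta>0$. By (F2), applied in degrees $p$ and $p-1$,
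$$d\|s'\|+d^{1/2}\|s\|_\infty\le C\|s\|,\qquad s\in\mathbb S. \tag{5.1}$$
If all gaps are of order $d$, piecewise polynomials of bounded degree satisfy the full inverse inequalities $\|s^{(r)}\|+d^{1/2}\|s^{(r)}\|_\infty\le Cd^{-r}\|s\|$.

For $0<h\le1$, put $\|u\|_h^2=\|u\|^2+h^{2q}\|u^{(q)}\|^2$. Sobolev's inequality on intervals of length $h$ gives $\|u^{(r)}\|_\infty\le Ch^{-r-1/2}\|u\|_h$ for $r<q$. If $f_0\in H^{q+1}$, one integration by parts therefore gives
$$|a(f_0,u)|\le C\|u^{(q-1)}\|_\infty\le Ch^{1/2-q}\|u\|_h. \tag{5.2}$$

**Lemma 1.** *For any knots, $1\le l\le p+1$, and $g\in H^l$,*
$$\|g-Pg\|+\Delta\|(g-Pg)'\|+\Delta^{1/2}\|g-Pg\|_\infty\le C\Delta^l\|g^{(l)}\|, \tag{5.3}$$
$$\|\Pi g'-(Pg)'\|\le\|g-Pg\|. \tag{5.4}$$
*If all gaps are of order $\Delta$, then also*
$$\|Pg\|\le C\|g\|+C\Delta^{1/2}\|g\|_\infty. \tag{5.5}$$

*Proof.* Put $v=g-Pg$. By (F1), $\|v\|_{H^1}\le C\Delta^{l-1}\|g^{(l)}\|$. We use the Aubin–Nitsche duality argument. For $\psi\in L^2$, solve $\phi-\phi''=\psi$ with $\phi'(0)=\phi'(1)=0$, and set $u=\phi-P\phi$. Then $\|\phi''\|\le C\|\psi\|$, $\|u\|_{H^1}\le C\Delta\|\psi\|$, and
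$$\int v\psi=\langle v,u\rangle_{H^1}=\langle g,u\rangle_{H^1}.$$
The first equality gives $\|v\|\le C\Delta\|v\|_{H^1}$. Together with $\|v\|_\infty^2\le C\|v\|\|v\|_{H^1}$, this proves (5.3).

Since $\int v=0$, the function $V(x)=\int_0^xv$ vanishes at both endpoints. Hence $\int(v'-V)s'=0$ for all $s\in\mathbb S$. Thus $\Pi v'=\Pi V$, and $\|V\|\le\|v\|$ gives (5.4).

If all gaps are of order $\Delta$, then (F1) and the inverse inequality give $\|u''\|\le C\|\psi\|$, and hence $\|u'\|_\infty\le C\Delta^{1/2}\|\psi\|$. Now (5.5) follows from $\langle g,u\rangle_{H^1}=\int g(u-u'')+[gu']_0^1$. ∎

**Lemma 2.** *Let $\xi_1,\ldots,\xi_m$ be independent random linear functionals on a $D$-dimensional Hilbert space, with squared norms at most $K$. Put $A(u)=m^{-1}\sum\xi_i(u)^2$. With suprema over the unit sphere,*
$$E\sup|A(u)-EA(u)|^2\le K^2/m.$$
*If $\sup EA(u)\le b$, then $\Pr\{\sup A(u)\ge6b\}\le D\,2^{-6bm/K}$.*

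*Proof.* For the first claim, bound the operator norm by the Hilbert–Schmidt norm and add variances. The second is the matrix Chernoff inequality (Tropp (2012), Theorem 1.1). ∎

Let $f_0\in H^l$, $q\le l\le p+1$, and let $s\in\mathbb S_n$ be its approximant from (F1). Put $e=\tilde f_{n,\lambda}-s$, $\mu=\lambda/n$, and
$$G(u,g)=\frac1n\sum_{i=1}^nP_iu(x_i)P_ig(x_i),\qquad Z(g)=\frac1n\sum_{i=1}^n\varepsilon_iP_ig(x_i).$$
The normal equations read
$$G(e,g)+\mu a(e,g)=Z(g)+R(g)-\mu a(s,g),\qquad g\in\mathbb S_n, \tag{5.6}$$
where $R(g)=n^{-1}\sum(f_0-P_is)(x_i)P_ig(x_i)$. Applying (5.3) to $f_0$, and with $l=1$ to $f_0-s$, gives $\|f_0-P_is\|\le C\Delta_i^l$. By Cauchy–Schwarz,
$$|R(g)|\le r_nG(g,g)^{1/2},\qquad Er_n^2\le\frac Cn\sum_{i=1}^n\Delta_i^{2l}, \tag{5.7}$$
where $r_n$ depends on neither $g$ nor $\lambda$.

### 5.2. The orthogonal spline of a new knot

The sign argument below is standard for orthonormal spline systems; see Passenbrunner (2014). The comparison with a principal submatrix is due to de Boor, Jia and Pinkus (1982).

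**Lemma 3.** *Let $t\notin\kappa$, and let $\kappa\cup\{t\}$ be $d$-regular, with knots $t_i$, B-splines $N_i$, and $t=t_m$. Let $w=d^{-1/2}\sum c_iN_i$ have unit norm and be $L^2$-orthogonal to the space $\mathbb U$ of $\kappa$.*

*(i) The $c_i$ alternate in sign, $|c_i|\le C$, and $|w(x)|\le Cd^{-1/2}\rho^{|x-t|/d}$ for some $\rho<1$.*

*(ii) If $p\le m-r\le2p$ and every gap between $t_{r+p-1}$ and $t_m$ has length at least $\theta d$, then $|c_r|\ge c$.*

*The constants depend only on $p$ and $\theta$.*

*Proof.* Let $\Gamma_{ik}=d^{-1}\int N_iN_k$. By (F2), its eigenvalues lie in $[c,C]$. By (F3) and the Cauchy–Binet formula for integrals, all its minors are nonnegative. Hence $(-1)^{i+k}(\Gamma^{-1})_{ik}\ge0$.

In the divided-difference formula for $N_i$, the coefficient of $(t_m-x)_+^{p-1}$ is
$$\alpha_i=\frac{t_{i+p}-t_i}{\prod_{i\le k\le i+p,\ k\ne m}(t_m-t_k)},\qquad m-p\le i\le m,$$
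and is zero for other $i$. These numbers alternate in sign. A spline $\sum u_iN_i$ lies in $\mathbb U$ exactly when $\sum\alpha_iu_i=0$. In particular, $\sum\alpha_i=0$.

After rescaling $\alpha$, the coefficient vector of $w$ is $\Gamma^{-1}\alpha$, and $\|w\|=1$ gives $\max|\alpha_i|\asymp1$. The two sign patterns show that the $c_i$ alternate and that
$$|c_i|=\sum_k|(\Gamma^{-1})_{ik}|\,|\alpha_k|. \tag{5.8}$$
Now (F4) proves (i).

For (ii), use $\sum\alpha_i=0$ to choose $k\in[m-p,m-1]$ with $|\alpha_k|\ge c$. Then $r\le k$, and by (5.8) it suffices to bound $|(\Gamma^{-1})_{rk}|$ below.

Let $H$ be a principal submatrix of $\Gamma$ on consecutive indices. Let $H_0$ be obtained by deleting its first or last index $b$. Then
$$(H^{-1})_{rk}=(H_0^{-1})_{rk}+(H^{-1})_{rb}(H^{-1})_{bk}/(H^{-1})_{bb},$$
and both terms have sign $(-1)^{r+k}$. Deleting indices repeatedly, we obtain
$$|(\Gamma^{-1})_{rk}|\ge\frac{\det\Gamma[r,\ldots,k-1;\ r+1,\ldots,k]}{\det\Gamma[r,\ldots,k;\ r,\ldots,k]},$$
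with numerator one if $r=k$. The denominator is at most $C$.

For $r\le i<k$, the supports of $N_i$ and $N_{i+1}$ overlap in $[t_{i+1},t_{i+p}]$. This interval contains one of the gaps named in (ii), so its length is at least $\theta d$. By Cauchy–Binet, the numerator is a positive multiple of the integral of a product of two nonnegative collocation determinants. By (F3), both are positive on the nonempty open set of increasing tuples whose coordinates lie inside the successive overlaps. So the numerator is positive.

The numerator is a continuous function of the rescaled knots $(t_i-t_r)/d$, $r\le i\le k+p$. The closed constraints on gaps, supports, and overlaps confine these to a compact set. The positivity argument applies throughout that set, including at repeated knots. The numerator is therefore at least $c$. ∎

### 5.3. Proof of Proposition 1

Put $h=n^{-\beta}$, so that $\mu\asymp h^{2q}$ and $\Delta_i\le Ch(n/i)^\beta$. By (5.3),
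$$\|P_iu\|_\infty^2\le Ch^{-1}(n/i)^{\beta(2q-1)}\|u\|_h^2. \tag{5.9}$$
The summands of $Z$ are uncorrelated, and $\beta(2q-1)<1$. Hence
$$E\sup_{u\in\mathbb S_n}Z(u)^2/\|u\|_h^2\le C/(nh).$$

For $i>n/2$, (5.3) gives $\|P_iu\|^2+\mu a(u,u)\ge c\|u\|_h^2$. Apply Lemma 2 to these indices with $K=C/h$. Since $nh^2\to\infty$, with probability tending to one,
$$G(u,u)+\mu a(u,u)\ge c\|u\|_h^2\quad\text{for all }u\in\mathbb S_n.$$

If $f_0\in H^q$, then $\mu|a(s,e)|\le Ch^q\|e\|_h$ and $Er_n^2\le Ch^{2q}$. If $f_0\in H^{q+1}$, then (5.2) and (F1) give $\mu|a(s,e)|\le Ch^{q+1/2}\|e\|_h$, while $Er_n^2\le C(h^{2q+2}+n^{-1}\log n)$. Taking $g=e$ in (5.6) and adding $\|f_0-s\|^2$ proves both bounds. ∎

### 5.4. Proof of Theorem 1

Part (i) is Proposition 1 with $\beta=\min\{\nu,1/(2q+2)\}$. We prove (ii).

**Case 1: $\nu\le1/(2q+2)$.** The first gap shrinks to zero, so it is split infinitely often. Let $t\in\kappa_N$ lie inside the first gap of $\kappa_{N-1}$, and let $N\le n\le N+N^{2q\nu}$. Put $d=D_2(N-1)^{-\nu}$. Since $n\le2N$, all gaps at times $N-1,\ldots,n$ are of order $d$.

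Take $w$ from Lemma 3 for $\kappa_{N-1}\cup\{t\}$. Here $m=p+1$, and part (ii) with $r=1$ gives $|c_1|\ge c$. By (F2), differentiation preserves the alternation of the coefficients and multiplies the magnitude of the first one by at least $1/t$. The first coefficient is the value at zero. Using also the decay in part (i), we obtain
$$|w^{(q-2)}(0)|\ge cd^{3/2-q},\qquad |w^{(q-2)}(1)|=o(d^{3/2-q}).$$

Let $g(x)=\int_0^xw$ and $v=g-P_{N-1}g$. Then $v\in\mathbb S_N$ and $P_{N-1}v=0$. Since $\Pi w=0$, (5.3) and (5.4) give $\|v'-w\|\le Cd$. The inverse inequalities yield
$$\|v^{(q-1)}-w^{(q-2)}\|_\infty\le Cd^{5/2-q},\qquad\|v^{(q-1)}\|\le Cd^{2-q},\qquad\|v^{(q)}\|\le Cd^{1-q}.$$
In this case, take the approximant $s$ in $\mathbb S_N$. Then
$$a(s,v)=\big[f_0^{(q)}v^{(q-1)}\big]_0^1-\int f_0^{(q+1)}v^{(q-1)}+a(s-f_0,v).$$
The last two terms are $O(d^{2-q})$. Since $f_0^{(q)}(0)\neq0$, for large $N$,
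$$|a(s,v)|\ge cd^{3/2-q}. \tag{5.10}$$

With $e=\tilde f_{n,\lambda}-s$, equation (2.1) becomes
$$\sum_{i=N}^nP_ie(x_i)v(x_i)+\lambda a(e,v)=\sum_{i=N}^n\varepsilon_iv(x_i)+\sum_{i=N}^n(f_0-s)(x_i)v(x_i)-\lambda a(s,v). \tag{5.11}$$
Let $V^2=\sum_{i=N}^nv(x_i)^2$. There are at most $Cd^{-2q}$ terms, so $\sum|v(x_i)|\le Cd^{-q}V$. By (5.3) and (5.1), $\|P_ie\|_\infty\le Cd^{-1/2}\|e\|$. The left side of (5.11) is therefore bounded in absolute value by
$$Cd^{-q-1/2}\|e\|\,(V+\lambda d^{3/2-q}).$$

On the right, the second sum is $O(d^{1/2}V)$, because $\|f_0-s\|_\infty\le Cd^{q+1/2}$. Given the design, the first sum is $N(0,V^2)$. With probability above $0.3$, it is at least $V/2$ in the direction of $-a(s,v)$. This event does not involve $\lambda$. On it, (5.10) shows that the right side has absolute value at least $V/4+c\lambda d^{3/2-q}$.

Hence $\|e\|\ge cd^{q+1/2}$ for all $\lambda>0$ simultaneously. Since $\|f_0-s\|\le Cd^{q+1}$, (3.1) follows.

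**Case 2: $\nu>1/(2q+2)$.** Put $h=n^{-1/(2q+2)}$ and $d=n^{-\nu}=o(h)$. By (5.5) and (5.1), for $u\in\mathbb S_n$ and $i\le n$,
$$\|P_iu\|^2\le C(n/i)^\nu\|u\|^2,\qquad\|P_iu\|_\infty^2\le Cn^\nu\|u\|^2.$$
As $\nu<1$, the second part of Lemma 2 gives $G(u,u)\le C\|u\|^2$ on $\mathbb S_n$, with probability tending to one.

Diagonalize $a$ on $\mathbb S_n$ relative to the $L^2$ inner product. Let $\mathbb E$ be the span of the eigenfunctions with eigenvalue at most $h^{-2q}$. Choose $i\le n$ with $i^{-\nu}$ about a large constant multiple of $h$. Then $a(u,u)\le h^{-2q}\|u\|^2$ on $\mathbb S_i$, so the min–max principle gives $\dim\mathbb E\ge c/h$.

For $g\in\mathbb E$ we have $|a(e,g)|\le h^{-2q}\|e\|\|g\|$. Thus (5.6) gives
$$|Z(g)-\mu a(s,g)|\le C\{(1+\mu h^{-2q})\|e\|+r_n\}\|g\|, \tag{5.12}$$
where $r_n=O_p(n^{-1/2})=o_p(h^{q+1/2})$ by (5.7).

*First suppose $\mu\le h^{2q}$.* For $g\in\mathbb E$ and $i>n/2$, (5.3) gives $\|P_ig\|\ge\|g\|/2$ and $\|P_ig\|_\infty^2\le Ch^{-1}\|g\|^2$. By Lemma 2, $G(g,g)\ge c\|g\|^2$ on $\mathbb E$, with probability tending to one.

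Let $\mathbb E_0=\{g\in\mathbb E:a(s,g)=0\}$. Given such a design, $n\sup_{\mathbb E_0}Z(g)^2/G(g,g)$ is chi-squared with $\dim\mathbb E_0\ge c/h$ degrees of freedom. Hence, with probability tending to one,
$$\sup_{g\in\mathbb E_0}|Z(g)|/\|g\|\ge c(nh)^{-1/2}=ch^{q+1/2}.$$
By (5.12), $\|e\|\ge ch^{q+1/2}$ for all such $\mu$.

*Now suppose $\mu>h^{2q}$.* For a constant $M$, choose a knot $t\in[Mh,2Mh]$ and let $\phi(x)=t^{-1/2}(1-x/t)_+^p\in\mathbb S_n$. Then $\|\phi\|\le1$ and $\|\phi^{(q)}\|\le Ct^{-q}$. Since $\phi^{(q)}$ has constant sign, for large $n$,
$$|a(f_0,\phi)|\ge\tfrac12|f_0^{(q)}(0)|\,t^{1/2-q}.$$

Let $g$ be the $L^2$ projection of $\phi$ onto $\mathbb E$. The remainder involves only eigenvalues above $h^{-2q}$, so $\|\phi-g\|_h\le2h^q\|\phi^{(q)}\|$. By (5.2),
$$|a(f_0,\phi-g)|\le CM^{-1/2}t^{1/2-q}.$$
Also $|a(f_0-s,g)|\le Cdh^{-q}$. Fixing $M$ large, we obtain $|a(s,g)|\ge ch^{1/2-q}$.

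Finally, $\|g\|\le1$ and $Z(g)=O_p(n^{-1/2})$. So (5.12) gives $\|e\|\ge ch^{q+1/2}$ for all $\mu>h^{2q}$, with probability tending to one.

Since $\|f_0-s\|=o(h^{q+1/2})$, the two ranges of $\mu$ together prove (3.1). ∎

### 5.5. Proof of Theorem 2

By (a)–(c), every knot set in round $j$ is $d_j$-regular with $\theta=1/8$. This includes sets with partly built clusters, which are flanked by gaps of length at least $d_j/8$. It follows that $|\kappa_n|\asymp n^\nu$ and $\Delta_n=O(n^{-\nu})$.

**Lemma 4.** *Let $L$ be sufficiently large in terms of $p$, and let $j$ be large. Let $\mathbb S\subseteq\mathbb S^+$ be the spline spaces before and after a phase of round $j$, and let $P$ be the $H^1$ projection onto $\mathbb S$. Then*
$$\|g\|^2\le C\big(\|Pg\|^2+\eta_j\|g^{(q)}\|^2\big),\qquad g\in\mathbb S^+.$$

*Proof.* Write $d=d_j$ and $\eta=\eta_j$. Let $\tau_1<\tau_2<\cdots$ be the knots inserted in the phase. Let $w_k$ be the function of Lemma 3 obtained by adding $\tau_k$ alone to the old knots. The $w_k$ span the orthogonal complement of $\mathbb U$ in the enlarged derivative space, so
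$$g'=\Pi g'+\sum_kb_kw_k. \tag{5.13}$$

Let $J_k(u)$ be the increment of $u$ across the shield of $\tau_k$. This shield has width at most $\eta_{j-2}\le C\eta$, and lies within $(p+1)d$ of $\tau_k$. Moreover,
$$|\tau_k-\tau_{k'}|\ge(L|k-k'|-1)d/2,$$
so distinct shields are at least $d$ apart. Consider the matrix $A_{kk'}=d^{1/2}J_k(w_{k'})$.

To bound $A_{kk}$, assume by reflection that the shield is to the left of $\tau_k$, with knots $t_r,\ldots,t_{r+p-1}$. Integrate the derivative formula in (F2) across the shield. The function $M_r$ has all its mass there. Any other $M_i$ that meets the interior of the shield has a flanking gap in its support, so its height is at most $C/d$. Thus, in terms of the coefficients of $w_k$,
$$A_{kk}=c_r-c_{r-1}+O(\eta/d).$$
By (2.2), Lemma 3(ii) applies. Alternation gives $|c_r-c_{r-1}|\ge|c_r|\ge c$. As $\eta/d\to0$, we have $|A_{kk}|\ge c/2$ for large $j$.

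For $k\ne k'$, Lemma 3(i) gives $|A_{kk'}|\le C\rho^{L|k-k'|/2}$. The constants in these two bounds depend only on $p$. For large $L$, the off-diagonal row and column sums are below $c/4$, so $A^{-1}$ has bounded Euclidean operator norm. The same decay gives $\|\sum b_kw_k\|^2\le C\sum b_k^2$.

By Cauchy–Schwarz and (F2), respectively,
$$\sum_kJ_k(g')^2\le C\eta\|g''\|^2,\qquad d\sum_kJ_k(\Pi g')^2\le C\|\Pi g'\|^2.$$
Apply $d^{1/2}J_k$ to (5.13) and solve for the $b_k$. This yields
$$\|g'\|\le C\|\Pi g'\|+C\eta^{1/2}\|g''\|.$$
By (5.4) and (5.1), $\|\Pi g'\|\le Cd^{-1}\|Pg\|+\|g-Pg\|$. Therefore, by (5.3),
$$\|g-Pg\|\le Cd\|g'\|\le C\|Pg\|+Cd\|g-Pg\|+Cd\eta^{1/2}\|g''\|.$$
Use $\|g''\|\le C(\|g\|+\|g^{(q)}\|)$, and absorb the terms with small coefficients. ∎

Now let $n$ lie in a phase of round $j$. Then $\mathbb S_n\subseteq\mathbb S^+$ and $\eta_j\le C/n\le C\mu$. The second half of the preceding phase contains at least $cn$ indices, all with $P_i=P$. Apply Lemma 2 on $\mathbb S$ to these observations, with $K=C/d_j$. With probability tending to one, Lemma 4 then gives
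$$B(u):=G(u,u)+\mu a(u,u)\ge c\|Pu\|^2+\mu\|u^{(q)}\|^2\ge c'\|u\|^2,\qquad u\in\mathbb S_n.$$

Given the design, $n\sup_uZ(u)^2/B(u)$ is bounded by a chi-squared variable with at most $\dim\mathbb S_n\le Cn^\nu$ degrees of freedom. Also, $\mu|a(s,e)|\le C\mu^{1/2}B(e)^{1/2}$ by (F1), and $Er_n^2\le C(n^{-2l\nu}+n^{-1}\log n)$ by (5.7). Taking $g=e$ in (5.6) gives
$$B(e)=O_p(n^{\nu-1}+n^{-2l\nu}+\mu).$$
Since $\|f_0-s\|^2\le Cn^{-2l\nu}$, the theorem follows. ∎

### 5.6. Proof of Theorem 3

Let $N$ be a large time at which the grid doubles. Put
$$d=N^{-\nu},\qquad m=\lceil N^{2q\nu+1/(2q+1)}\rceil,\qquad n=N+m-1.$$
Since $m=o(N)$, the knots do not change again by time $n$. Also, $m\asymp\lambda_nd^{-2q}$.

Let $z$ be the estimator computed from the responses $\varepsilon_i$. The space $\mathbb W=\mathbb S_N\cap\ker P_{N-1}$ has dimension of order $1/d$. For $v\in\mathbb W$, (2.1) gives
$$\sum_{i=N}^nz(x_i)v(x_i)+\lambda_na(z,v)=\sum_{i=N}^n\varepsilon_iv(x_i).$$
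By Lemma 2, with probability tending to one, $\sum_{i=N}^nu(x_i)^2\asymp m\|u\|^2$ on $\mathbb S_N$. The left side is then at most $Cm\|z\|\|v\|$. By the chi-squared argument above, the supremum of the right side over unit $v$ is at least $c(m/d)^{1/2}$, with probability tending to one. Hence
$$\|z\|^2\ge c/(md)\asymp n^{-(2q-1)\nu-1/(2q+1)}.$$

Given the design, $\tilde f_{n,\lambda_n}-f_0=b+z$, where $b$ is fixed and $z$ is symmetrically distributed. Since $\max(\|b+z\|,\|b-z\|)\ge\|z\|$, the bound holds for the estimation error with probability at least $1/2-o(1)$. ∎

### 5.7. The example in Remark 1

Put $h=(\lambda_n/n)^{1/(2q)}$. For $l=q$, the inequality in question bounds the squared error of the standard penalized spline $\hat f_n$ by
$$C\{\Delta_n^{2q}+h^{2q}+M_n^2/(n^2h)\},\qquad M_n=\max_x\sum_{x_i\le x}\varepsilon_i.$$

Take $f_0=0$, $x_i=i/n$, $h=n^{-1/(2q+1)}$, and equally spaced knots with $\Delta_n\in[Kh,2Kh]$. The hypotheses of the inequality hold for large $n$. Let $g$ be the alternating sum of the cardinal B-splines of degree $p$ on this grid, and set $\varepsilon_i=g(x_i)$. The function $g$ has period $2\Delta_n$ and mean zero, so $M_n=O(nh)$ and the bound is $O(h)$.

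Comparing the criterion at $\hat f_n$ and at $g$ gives $n^{-1}\sum(\hat f_n-g)(x_i)^2\le CK^{-2q}$. The empirical and $L^2$ norms are equivalent on this spline space, and $\|g\|\ge c$. For a large fixed $K$, we get $\|\hat f_n\|\ge c/2$, which contradicts the bound.
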